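# How Many Strings of a Given Length Are Easy to Predict?

Claude

*Autonomous unpublished manuscript*

## Abstract

Kalnishkan, Vovk, and Vyugin proved that, for a smooth symmetric mixable binary game, a fraction $\Theta(\beta_0^m)$ of the strings of length $n$ have predictive complexity at least $m$ below the trivial bound, provided $n$ is large in terms of $m$. They left open the problem of finding the pairs $(n,m)$ for which this holds. We solve it by estimating the fraction uniformly in both parameters. The fraction is $\beta_0^m e^{-D}$ up to a factor polynomial in $2+D$, where $D=D(n,m)$ is explicit. No symmetry or smoothness is needed, and the alphabet may be any finite set. For symmetric binary games with a smooth, strictly curved rate function, and with the length known to the predictor, we also determine the polynomial factor. For the square loss it is $n^{-\kappa}$, where $\kappa$ varies continuously between $0$ and $1/2$ with the ratio $m/n$.

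## 1 Introduction

A learner reads a string one symbol at a time, predicts each symbol before seeing it, and is charged according to a loss function. Predictive complexity [VW98] is, up to an additive constant, the least total charge that can be approached algorithmically. Call a string easy with margin $m$ if its complexity is at least $m$ below the loss of a trivial constant strategy. We want to count the easy strings of length $n$.

Kalnishkan, Vovk, and Vyugin [KVV05] studied this question for symmetric mixable binary games that are twice differentiable near the minimax point. They showed that the fraction of easy strings never exceeds $\beta_0^m$, for a constant $\beta_0$ determined by the game, and that it has this order for large $n$. Their sufficient conditions are $n\ge cm$, $n\ge cm^2$, or $n\ge cm^3$, depending on the game. They called the region of tightness a 'wedge' and posed its exact shape as an open problem. We know of no later progress on it.

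Theorem 1 gives an estimate that holds both inside and outside the wedge. It identifies the wedge as the region where an explicit function $D(n,m)$ is bounded. For example, a contact of order $\nu$ at the minimax point gives the wedge $n\ge cm^{\nu/(\nu-2)}$. Theorem 4 finds the number of easy strings up to a constant factor under a smoothness condition, when the predictor is told $n$.

The exponent in our estimate is a Legendre transform, as in Cramér's theorem [DZ98]. Related comparisons between losses, on the scale of loss per symbol, appear in [KVV14]. For sums of independent identically distributed variables, the factor in front of the exponential has order $n^{-1/2}$ [BR60]. A predictor can steer its cumulative loss, and this changes the power of $n$. Nonstandard powers were found earlier for the probability that a controlled martingale ends at the origin [GPZ14, AZ16]. Reaching a threshold by a deadline has also been studied in testing by betting [TOS26, CWAR26], with the aim of maximising power under an alternative hypothesis.

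The definitions are in Sect. 2. The results are stated and discussed in Sect. 3 and proved in Sect. 4. Appendix A lists the standard facts that we use.

## 2 Preliminaries

Strings over a finite alphabet $\Omega$ are written in bold, and $\Lambda$ is the empty string. The letters $n\ge1$ and $m\ge0$ denote integers. Positive constants $c$ and $C$ may change from line to line. They may depend on the game and on the other objects fixed in a statement, but not on lengths or margins. We write $f\asymp g$ if $cg\le f\le Cg$.

### 2.1 Games and Predictive Complexity

A *game* consists of $\Omega$, a prediction space $\Gamma$ (a unit cube or a probability simplex), and a loss function $\lambda:\Omega\times\Gamma\to[0,\infty]$ such that $e^{-\lambda}$ is continuous and computable. A *superprediction* is a vector in $[0,\infty]^\Omega$ that dominates some $\lambda(\cdot,\gamma)$. Let $S$ be the set of superpredictions. All our games are *mixable*: the set $e^{-\rho S}$ is convex for some $\rho>0$, which may be taken rational. A binary game is *symmetric* if swapping the coordinates preserves $S$.

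A *conditional superloss process* is a function $L(\boldsymbol x\mid z)\in[0,\infty]$ that is semi-computable from above, vanishes at $\boldsymbol x=\Lambda$, and has the following property: for all $\boldsymbol x$ and $z$ there is $\gamma$ with
$$L(\boldsymbol x\omega\mid z)\ge L(\boldsymbol x\mid z)+\lambda(\omega,\gamma)\qquad\text{for all }\omega\in\Omega .$$
*Predictive complexity* $\mathcal K$ is such a process that is smallest up to an additive constant. It exists for mixable games [VW98].

We will use the mixing construction of [VW98]. Let the processes $L_i$ be uniformly semi-computable, and let $w_i>0$ be computable weights with sum $1$. By convexity, $-\rho^{-1}\ln\sum_i w_ie^{-\rho L_i}$ is again a conditional superloss process. Hence
$$\mathcal K(\boldsymbol x\mid z)\le L_i(\boldsymbol x\mid z)+\rho^{-1}\ln(1/w_i)+C. \tag{1}$$

Fix a computable distribution $P$ on $\Omega$ with $p=\min_\omega P(\omega)>0$, and suppose that some prediction has finite losses. Let $b\in S$ have the least $P$-expectation. This vector is unique, because mixing two different minimisers would give a smaller expectation. It is computable, because $e^{-b}$ is the only maximiser of the computable function $v\mapsto\prod_\omega v(\omega)^{P(\omega)}$ on the effectively compact set $\{e^{-\lambda(\cdot,\gamma)}\}$. The trivial strategy suffers the loss $b(\boldsymbol x)=\sum_ib(x_i)$. We study
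$$F(n,m)=P^n\{\boldsymbol x:\mathcal K(\boldsymbol x\mid m)\le b(\boldsymbol x)-m\},$$
$$F^*(n,m)=P^n\{\boldsymbol x:\mathcal K(\boldsymbol x\mid n,m)\le b(\boldsymbol x)-m\}.$$

For symmetric binary games we always take $P$ uniform. Then $b=(B,B)$, where $B$ is the minimax loss, and $F$ is the fraction considered in [KVV05].

### 2.2 The Rate Function

A *move* is a vector of gains $g=b-\lambda(\cdot,\gamma)$. The moves form a compact subset of $[-\infty,\infty)^\Omega$ containing $0$, and all of them satisfy $\mathbf E_Pg\le0$. Let $A$ be the largest coordinate of any move. We assume $A>0$, since otherwise no positive margin is attainable. For $t>0$ put
$$\varphi_g(t)=\ln\mathbf E_Pe^{tg},\qquad \Phi(t)=\max_g\varphi_g(t),\qquad \eta=\sup\{t:\Phi(t)=0\},\qquad\beta_0=e^{-\eta}.$$
For symmetric binary games this $\beta_0$ is the constant of [KVV05].

The function $\Phi$ is non-negative and convex, and $tA+\ln p\le\Phi(t)\le tA$. Thus $\eta<\infty$. Also $\eta\ge\rho$; this is the known implication from mixability to the central condition [EGM$^+$15]. Indeed, mixing $g$ with $0$ gives $\mathbf E_P\ln(1-\varepsilon+\varepsilon e^{\rho g})\le0$, and dividing by $\varepsilon\to0$ gives $\mathbf E_Pe^{\rho g}\le1$. By Jensen's inequality and continuity, $\Phi$ vanishes exactly on $(0,\eta]$.

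For real $a,y\ge0$ define
$$I(a)=\sup_{t\ge\eta}\,\bigl(ta-\Phi(t)\bigr),\qquad D(n,y)=nI(y/n)-\eta y=\sup_{s\ge0}\,\bigl(sy-n\Phi(\eta+s)\bigr).$$
These functions have the following properties.

- The function $I$ is convex, $I(0)=0$, and $I(a)-\eta a$ is non-decreasing. Moreover, $I(A)\le\ln(1/p)$ and $I(a)=\infty$ for $a>A$.
- If $a\le\alpha<A$, the supremum defining $I(a)$ is attained at some $t\le T_\alpha=\ln(1/p)/(A-\alpha)$, since larger $t$ give negative values. Therefore
$$D(n,y+j)\le D(n,y)+T_\alpha j\qquad\text{if } j\ge 0\text{ and }y+j\le\alpha n. \tag{2}$$
- For fixed $y$ we have $D(n,y)\to0$ as $n\to\infty$. Indeed, let $s_0>0$. Once $n\Phi(\eta+s_0)\ge s_0y$, convexity makes the terms with $s\ge s_0$ non-positive, so $D(n,y)\le s_0y$.

## 3 Main Results and Discussion

**Theorem 1.** *Consider a mixable game and write $D=D(n,m)$. For all $n$ and $m$, both $F(n,m)$ and $F^*(n,m)$ are at most $\beta_0^me^{-D}$. For every $\alpha\in(0,A)$ there is $C$ such that*
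$$F^*(n,m)\ge\frac{\beta_0^m\,e^{-D}}{(2+D)^C}\qquad\text{whenever }n\ge C\text{ and }m\le\alpha n. \tag{3}$$
*If $\beta_0$ is computable, the same lower bound holds for $F(n,m)$.*

Since $D\ge0$ and $D\to0$ as $n\to\infty$, this contains the main theorem of [KVV05]. That theorem also assumes that $\beta_0$ is computable. Its further assumptions of a binary alphabet, symmetry, smoothness, and a computable point of contact are not needed here.

**Corollary 2 (The Wedge).** *Let $\beta_0$ be computable. There is $C_0$ such that, for every set $X$ of pairs $(n,m)$ with $m\le An-C_0$,*
$$\inf_X\frac{F(n,m)}{\beta_0^m}>0\quad\Longleftrightarrow\quad\sup_XD(n,m)<\infty .$$

No string is easy when $m>An$, so only a strip of bounded width is left out.

For symmetric binary games the criterion has a geometric form. The set $\beta_0^S$ lies below the line $x+y=2\beta_0^B$. We measure the gap in the direction $\delta\in[-1,1]$ by
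$$\psi(\delta)=\inf\{v:\ \beta_0^Be^{-v}(1-\delta,1+\delta)\in\beta_0^S\}\in[0,\infty].$$

**Corollary 3.** *Let the game be symmetric and binary, with computable $\beta_0$.*

*(i) If $\psi(\delta)=0$ for some $\delta\ne0$, then $a_0=\Phi'(\eta+)$ is positive. The function $D$ vanishes for $m\le a_0n$ and grows linearly along every ray $m/n=a\in(a_0,A]$.*

*(ii) Let $\nu>2$. Suppose that $\psi(\delta)\ge c|\delta|^\nu$ for all $\delta$ and $\psi(\delta)\le C|\delta|^\nu$ for small $\delta$. Then $D(n,m)\asymp m^{\nu/2}n^{1-\nu/2}$ for $m\le An$. Hence the conditions of Corollary 2 hold if and only if $m^{\nu/(\nu-2)}/n$ is bounded on $X$.*

Every rational $\nu>2$ occurs. Take predictions $\gamma\in[-\frac12,\frac12]$ and let the two values of $e^{-\lambda}$ be $(1\pm\gamma-|\gamma|^\nu)/2$. They trace a decreasing concave curve, so the game is mixable. It has $\eta=1$ and satisfies (ii).

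For $2<\nu<3$ this game is twice continuously differentiable near the minimax point, and yet the exponent $\nu/(\nu-2)$ exceeds $3$ and can be arbitrarily large. Thus the condition $n\ge cm^3$ in Lemma 5 of [KVV05] needs more than the two derivatives assumed there; its proof uses a cubic remainder. The main theorem of that paper is unaffected. For $\nu=4$ the quadratic condition of [KVV05, Remark 6] is optimal, and for $\nu>4$ a weaker one suffices.

We now turn to the polynomial factor. For $r\in[0,1]$ put
$$\iota(r)=\tfrac12(1+r)\ln(1+r)+\tfrac12(1-r)\ln(1-r)=\sum_{j\ge1}\frac{r^{2j}}{2j(2j-1)},$$
and define $W$ on $[0,\ln2)$ by $W(\iota(r))=(1-r^2)\operatorname{artanh}^2r$. If a distribution $Q$ has probabilities $(1\pm r)/2$, then $\iota(r)$ is its divergence from the uniform distribution and $W(\iota(r))$ is the variance of $\ln Q(\omega)$ under $Q$. Both are analytic in $r^2$, and $d\iota/d(r^2)>0$. So $W$ is smooth on $[0,\ln2)$, including at $0$.

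**Theorem 4.** *Let the game be symmetric and binary. Let $U$ be a relatively open subinterval of $[0,A)$ on which $I$ is four times continuously differentiable and $I''>0$. Put*
$$\kappa(a)=\frac{I''(a)\,W(I(a))}{2I'(a)^2}.$$
*Then, for every compact interval $U_0\subset U$,*
$$F^*(n,m)\asymp\beta_0^m\,e^{-D(n,m)}\,n^{-\kappa(m/n)}$$
*uniformly over all sufficiently large $n$ and all $m$ with $m/n\in U_0$. For every positive rational $a\in U$, the same estimate holds for $F(n,m)$ with $m=\lfloor an\rfloor$.*

The interval $U_0$ may contain $0$, where derivatives are one-sided. One formula then covers bounded, intermediate, and linear margins.

**Corollary 5.** *Let $\lambda(\omega,\gamma)=(\omega-\gamma)^2$, where $\omega\in\{0,1\}$ and $\gamma\in[0,1]$, and let $\alpha<1/4$. Uniformly over large $n$ and $1\le m\le\alpha n$,*
$$\bigl|\{\boldsymbol x\in\{0,1\}^n:\mathcal K(\boldsymbol x\mid n,m)\le n/4-m\}\bigr|\asymp2^ne^{-n\iota(r)}\,n^{-\kappa},$$
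*where*
$$r=2\sqrt{m/n},\qquad\kappa=\frac12-\frac{(1-r^2)\operatorname{artanh}r}{2r}.$$

For instance, when $m\le n^{2/3}$ the fraction of easy strings has the order $\exp(-2m-4m^2/(3n))$. The exponent $\kappa$ tends to $0$ as $r\to0$ and to $1/2$ as $r\to1$. For fixed $r\in(0,1)$, the best constant prediction succeeds on a Hamming ball, whose size has the order $2^ne^{-n\iota(r)}n^{-1/2}$. So the easy strings outnumber this ball by a power of $n$.

The square loss also shows that the denominator in (3) cannot be replaced by a constant, either for $F^*$ or for $F$. We do not determine the exact polynomial factor for non-smooth games, or for $F$ at arbitrary pairs outside the wedge.

## 4 Proofs of the Main Results

We derive the results from four lemmas, which are proved in the subsections below. The lemmas concern a problem with no computability constraints. A *strategy* chooses each move as an arbitrary function of the past. Let $G_k$ be its total gain after $k$ steps, and put
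$$V(n,y)=\sup P^n\{G_n\ge y\},$$
where the supremum is over all strategies. Repeating a move that has a coordinate equal to $A$ shows that $V(n,y)\ge p^n$ for $y\le An$.

Lemma 8 supplies uniformly computable superloss processes $L_{k,y}$, for integers $k\ge1$ and $y\ge0$, such that
$$P^n\{L_{k,y}(\boldsymbol x)\le b(\boldsymbol x)-y+2\}\ge\tfrac12V(k,y)\qquad\text{for all }n\ge k. \tag{4}$$

**PROOF of Theorem 1.** For each fixed condition, $\mathcal K$ dominates the loss of some strategy. Hence $F,F^*\le V$, and Lemma 6 gives the upper bounds.

Apply (1) to the processes $L_{n,m+j}$, $j\ge1$, with weights $1/(j(j+1))$. For a sufficiently large constant $j$, the additive terms in (1) sum to at most $j-2$. By (4),
$$\tfrac12V(n,m+C)\le F^*(n,m)\le V(n,m). \tag{5}$$
Lemma 7 and (2), used with a slightly larger $\alpha$, now give (3).

For $F$ the length is not available, and describing it would cost too much. We describe an approximation to $D$ instead. Fix a rational $\alpha'\in(\alpha,A)$ and put $T=T_{\alpha'}$. Since $\eta$ is computable, for integers $k,y$ with $y\le\alpha'k$ we can compute a rational $\tilde D(k,y)$ within $1$ of $D(k,y)$. For an integer $d\ge2$, let $N(y,d)$ be the least $k\ge1$ such that $y\le\alpha'k$ and $\tilde D(k,y)\le d$. This is a total computable function, because $D(k,y)\to0$ as $k\to\infty$. Mixing over $j\ge1$ and $d\ge2$ with weights $1/(j(j+1)d(d-1))$ gives
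$$\mathcal K(\boldsymbol x\mid m)\le L_{N(m+j,d),\,m+j}(\boldsymbol x)+\frac2\rho\ln\bigl((j+1)d\bigr)+C. \tag{6}$$

Given $m\le\alpha n$, choose
$$j=\lceil C_1\ln(2+D)\rceil,\qquad d=\lceil D+Tj\rceil+2 .$$
Since $(j+1)d\le C(2+D)j^2$, a large constant $C_1$ makes the last two terms of (6) sum to at most $j-2$. Since $D\le n\ln(1/p)$, we have $j=O(\ln n)$, so $m+j\le\alpha'n$ for large $n$. By (2), $D(n,m+j)\le d-2$. Therefore $N=N(m+j,d)$ satisfies $N\le n$, and $D(N,m+j)\le d+1$. Now (4), (6), and Lemma 7 yield
$$F(n,m)\ge\tfrac12V(N,m+j)\ge\tfrac12e^{-\eta(m+j)-d-1}(3+d)^{-C}.$$
Both $j$ and $d-D$ are $O(\ln(2+D))$, so this is the required bound. $\square$

**PROOF of Corollary 2.** The upper bound in Theorem 1 gives the implication from left to right.

For the converse, mix the processes $L_{\lceil(m+j)/A\rceil,\,m+j}$ over $j$. As in (5), we obtain an integer $C_0$ such that, whenever $m\le An-C_0$,
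$$F(n,m)\ge\tfrac12V(k,m+C_0)>0,\qquad k=\lceil(m+C_0)/A\rceil. \tag{7}$$
Let $D$ be bounded on $X$. Suppose first that $I(\alpha)>\eta\alpha$ for some $\alpha<A$. Then $D(n,m)\ge cn$ for $m>\alpha n$. So Theorem 1 applies to all but finitely many pairs in $X$, and (7) covers the rest.

Otherwise $I(a)=\eta a$ for all $a<A$, which forces $\Phi'(\eta+)\ge A$. By Proposition 11 some move has $\varphi_g(\eta)=0$ and $\varphi'_g(\eta)\ge A$. Such a move takes only the values $A$ and $-\infty$, and $P\{g=A\}=e^{-\eta A}$. Repeating it gives $V(k,m+C_0)\ge e^{-\eta Ak}\ge c\beta_0^m$, and we apply (7). $\square$

**PROOF of Corollary 3.** For $0<u\le1$ we have
$$\Phi(\eta+\eta u)=\sup_\delta\bigl(f_\delta(u)-(1+u)\psi(\delta)\bigr),\qquad f_\delta(u)=\ln\frac{(1-\delta)^{1+u}+(1+\delta)^{1+u}}2 .$$
The function $f_\delta$ is convex, with $f_\delta(0)=0$, $f'_\delta(0)=\iota(|\delta|)\ge\delta^2/2$, and $f_\delta(1)\le\delta^2$. Hence $u\delta^2/2\le f_\delta(u)\le u\delta^2$.

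In case (i) this gives $a_0\ge\delta^2/(2\eta)>0$. By convexity of $\Phi$, the equality $I(a)=\eta a$ holds exactly for $a\le a_0$.

In case (ii), maximising over $\delta$ gives $\Phi(\eta+s)\asymp s^{\nu/(\nu-2)}$ on some interval $[0,s_0]$. For $a\le\Phi(\eta+s_0)/s_0$, only $s\le s_0$ matter in $\sup_s(sa-\Phi(\eta+s))$. So $I(a)-\eta a\asymp a^{\nu/2}$ for small $a$. This extends to $[0,A]$, because $I(a)-\eta a$ is non-decreasing and bounded there. $\square$

**PROOF of Theorem 4.** Combine (5) with Lemma 9, applied to a slightly larger interval than $U_0$. Since $I$ and $\kappa$ are Lipschitz there, replacing $m$ by $m+C$ changes $nI(m/n)+\kappa(m/n)\ln n$ by $O(1)$.

If $m=\lfloor an\rfloor$, then $n=\lceil m/a\rceil+i$ with $0\le i\le1/a$. Mixing also over these finitely many $i$ gives (5) for $F$. $\square$

**PROOF of Corollary 5.** Here $B=A=1/4$. Under a distribution with probabilities $(1\pm r)/2$, the largest expected gain is $r^2/4$. By Proposition 12,
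$$\Phi(t)=\max_{0\le a\le1/4}\bigl(ta-f(a)\bigr),\qquad f(a)=\iota(2\sqrt a)=2a+\tfrac43a^2+\cdots .$$
The series has positive coefficients, so $f$ is analytic on $[0,1/4)$ with $f''>0$. It follows that $\eta=f'(0)=2$ and that $I=f$ on this interval. With $r=2\sqrt a$,
$$I'(a)=\frac{2\operatorname{artanh}r}r,\qquad I''(a)=\frac4{r^2(1-r^2)}-\frac{4\operatorname{artanh}r}{r^3}.$$
Thus $\kappa(a)=I''(a)r^2(1-r^2)/8$, which is the stated value, and Theorem 4 applies. $\square$

### 4.1 The Upper Bound

**Lemma 6.** *For all $y\ge0$ we have $V(n,y)\le e^{-nI(y/n)}=\beta_0^ye^{-D(n,y)}$.*

**PROOF.** Conditioning on the past at each step gives $\mathbf E e^{tG_n}\le e^{n\Phi(t)}$ for every strategy. Apply Markov's inequality and optimise over $t\ge\eta$. $\square$

### 4.2 The Lower Bound

For a move with $\varphi_g(t)>-\infty$, define the tilted distribution
$$Q_{g,t}(\omega)=P(\omega)e^{tg(\omega)-\varphi_g(t)} .$$
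Under it, $g$ is finite and has mean $\varphi'_g(t)$. We combine this classical change of measure with the device, used in [KVV05], of stopping once the margin is reached. The error has to be bounded in terms of $D$ alone, however large $n$ is.

**Lemma 7.** *For every $\alpha\in(0,A)$ there is $C$ such that, for all $n$ and all real $y\in[0,\alpha n]$,*
$$V(n,y)\ge e^{-\eta y-D}(2+D)^{-C},\qquad D=D(n,y).$$

**PROOF.** It is enough to prove this with $V(n,y-A)$ on the left. Indeed, for large $n$ we can then substitute $y+A$ for $y$ and use (2) with a larger $\alpha$. For bounded $n$ we use $V(n,y)\ge p^n$. We may also assume $y>A$, since otherwise $V(n,y-A)=1$.

*The moves.* Put $T=T_\alpha$. Let $t\in[\eta,T]$ attain the supremum in $I(y/n)$, and put $s=t-\eta$, so that $D=sy-n\Phi(t)$. Since $\Phi$ vanishes on $(0,\eta]$, this $t$ is a maximiser over all positive numbers. Hence
$$0\le\Phi'(t-)\le y/n\le\Phi'(t+).$$
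Proposition 11 gives moves $g_\pm$ with $\varphi_{g_\pm}(t)=\Phi(t)$ and $\varphi'_{g_\pm}(t)=\Phi'(t\pm)\in[0,A]$. Start with $n$ copies of $g_-$ and replace them by $g_+$ one at a time. At some stage we obtain moves $g_1,\dots,g_n$ whose tilted means $a_i=\varphi'_{g_i}(t)$ have a sum $\mu\in[y,y+A]$.

Let $Q=\prod_iQ_{g_i,t}$, and put
$$G_k=\sum_{i\le k}g_i(x_i),\qquad h_i=sg_i(x_i)-\Phi(t),\qquad H_k=\sum_{i\le k}h_i .$$
On the support of $Q$, the likelihood ratio $dQ/dP$ of the first $k$ outcomes is $e^{\eta G_k+H_k}$. Furthermore,
$$\mathbf E_Qe^{-h_i}=\mathbf E_Pe^{\eta g_i}\le1. \tag{8}$$

*Moment bounds.* We have $h_i\le TA$, and $\mathbf E_Qh_i\ge0$ by (8) and Jensen's inequality. Let $\theta(h)=e^{-h}-1+h\ge0$. By (8),
$$\sum_i\mathbf E_Q\theta(h_i)\le\sum_i\mathbf E_Qh_i=s\mu-n\Phi(t)\le D+TA. \tag{9}$$
Put $Y_i=h_i-\mathbf E_Qh_i$ and $Z=G_n-\mu$, so that $\sum_iY_i=sZ$. Since $h^2\le C\theta(h)$ for $h\le TA$, inequality (9) gives
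$$\sigma^2:=\sum_i\mathbf E_QY_i^2\le C(1+D).$$

Let $\ell=C_1\ln(2+D)$, where $C_1$ is a large constant. In particular $\ell\ge\max(1,TA)$, so $Y_i\le\ell$. If $Y_i\ge-\ell$, then $|Y_i|^3\le\ell Y_i^2$. If $Y_i<-\ell$, then $h_i\le Y_i+TA$ gives $\theta(h_i)\ge ce^{|Y_i|}$, and so $|Y_i|^3\le Ce^{-\ell/2}\theta(h_i)$. By (9), for large $C_1$,
$$\sum_i\mathbf E_Q|Y_i|^3\le\ell\sigma^2+1. \tag{10}$$

*Ending near the mean.* We claim that the event $\mathcal E=\{Z>-A,\ sZ\le120\ell\}$ satisfies
$$Q(\mathcal E)\ge c\,(1+D)^{-1/2}. \tag{11}$$

Suppose that $\sigma\le20\ell$. The variables $1-(g_i(x_i)-a_i)/A$ are independent and non-negative, with mean $1$. Proposition 13 therefore gives $Q\{Z>-A\}\ge1/13$. By Chebyshev's inequality, $Q\{sZ>120\ell\}\le1/36$. So $Q(\mathcal E)\ge1/13-1/36$.

Suppose that $\sigma>20\ell$. By (10) and Proposition 14, the distribution function of $sZ/\sigma$ is within $2\ell/\sigma$ of the standard normal one. The normal density exceeds $0.24$ on $[0,1]$. Hence
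$$Q(\mathcal E)\ge Q\{0<sZ\le20\ell\}\ge(4.8-4)\,\ell/\sigma .$$
This proves (11) in both cases.

*The strategy.* Play $g_1,g_2,\dots$ until the first time $\tau$ at which $G_\tau\ge y-A$, and play $0$ afterwards. If $\tau\le n$, then $G_\tau\le y$. By (8), $e^{-H_k}$ is a $Q$-supermartingale. Therefore
$$V(n,y-A)\ge\mathbf E_Q\bigl[e^{-\eta G_\tau-H_\tau};\,\tau\le n\bigr]\ge e^{-\eta y}\,\mathbf E_Q\bigl[e^{-H_n};\,\tau\le n\bigr].$$
On $\mathcal E$ we have $\tau\le n$ and $H_n=D+s(\mu-y)+sZ\le D+TA+120\ell$. Together with (11), this proves the lemma. $\square$

### 4.3 Computable Strategies

**Lemma 8.** *There are superloss processes $L_{k,y}$, computable uniformly in $k$ and $y$, that satisfy (4).*

**PROOF.** If a strategy gains at least $y\ge0$ on a string of length $k$, then each of its losses on that string is at most $M=\max_\omega b(\omega)+Ak$. The function $e^{-\lambda}$ is effectively uniformly continuous. So we can compute a finite set $\Gamma_k$ of rational predictions such that every $\gamma$ has a replacement $\gamma'\in\Gamma_k$ with
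$$\lambda(\omega,\gamma')\le\lambda(\omega,\gamma)+1/k\qquad\text{whenever }\lambda(\omega,\gamma)\le M .$$
Hence one of the finitely many $k$-step strategies with predictions in $\Gamma_k$ gains at least $y-1$ with probability at least $V(k,y)$.

For each of these strategies, approximate evaluation produces a set of strings of length $k$ that contains all those with gain at least $y-1$ and none with gain below $y-2$. By approximating the probabilities of these sets, choose a strategy whose set has at least half the largest probability. Let $L_{k,y}$ be the loss of this strategy for $k$ steps, and let it increase by $b(\omega)$ on each later outcome $\omega$. $\square$

### 4.4 The Polynomial Factor

**Lemma 9.** *Under the assumptions of Theorem 4, $V(n,y)\asymp e^{-nI(y/n)}n^{-\kappa(y/n)}$ uniformly over large $n$ and real $y$ with $y/n\in U_0$.*

We compare $V$ with an approximate solution of its recursion
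$$V(k,y)=\sup_g\mathbf E_PV(k-1,y-g). \tag{12}$$
This is a standard method of stochastic control; see [AZ16] for its use with controlled martingales.

Let $U_1\subset U$ be a compact neighbourhood of $U_0$ in $[0,\infty)$. Let $\chi$ be the product of $\kappa$ with a smooth $[0,1]$-valued function that equals $1$ on $U_1$ and vanishes outside a compact interval $U_2\subset U$. Then $\chi\ge0$ has two bounded derivatives on $[0,\infty)$, and $\chi\le\kappa$ on $U$. Also $\chi(0)=0$, because $W(0)=0$. Our comparison function is
$$u_k(y)=\exp\bigl(-kI(y/k)-\chi(y/k)\ln k\bigr)\le1,\qquad y\ge0 .$$

For positive $a\in U_2$, the supremum defining $I(a)$ is attained at $t=I'(a)$, so $\Phi(t)=ta-I(a)$. These values of $t$ are bounded and at least $\eta$. Put
$$R(a',a)=I(a')-I(a)-t(a'-a)\ge0 .$$
Since $I$ is convex and $I''>0$ near $U_2$,
$$R(a',a)\ge c(a'-a)^2\qquad\text{for all }a'\in[0,A]. \tag{13}$$
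We first show that nearly optimal moves have nearly the same tilted mean and variance.

**Lemma 10.** *There are $\Delta_0,C>0$ with the following property. Let $a\in U_2$ be positive, let $t=I'(a)$, and let $g$ be a move with $\Delta:=\Phi(t)-\varphi_g(t)\le\Delta_0$. Then $|g|\le C$, and $Q=Q_{g,t}$ satisfies*
$$|\mathbf E_Qg-a|\le C\sqrt\Delta,\qquad\bigl|\mathbf E_Q(g-a)^2-W(I(a))/t^2\bigr|\le C\sqrt\Delta .$$

**PROOF.** Take $\Delta_0\le1$ and put $\bar a=\mathbf E_Qg\le A$. The divergence of $Q$ from $P$ is
$$K=t\bar a-\varphi_g(t)=I(a)+t(\bar a-a)+\Delta. \tag{14}$$
If $\bar a\ge0$, Proposition 12 gives $K\ge t'\bar a-\Phi(t')$ for every $t'\ge\eta$. So $K\ge I(\bar a)$, that is, $\Delta\ge R(\bar a,a)$. If $\bar a<0$, then $K\ge0$ gives $\Delta\ge R(0,a)+t|\bar a|$. In both cases (13) implies $|\bar a-a|\le C\sqrt\Delta$. By (14), $|K-I(a)|\le C\sqrt\Delta$.

The function $I$ is strictly increasing and $I(A)\le\ln2$, so $\max_{U_2}I<\ln2$. For small $\Delta_0$ it follows that $K$ is bounded away from $\ln2$. Hence both probabilities of $Q$ are bounded away from $0$. The identity $tg=\ln(2Q)+\varphi_g(t)$ now shows that $g$ is bounded and that its variance under $Q$ is $W(K)/t^2$. Since $W$ is Lipschitz on compact subsets of $[0,\ln2)$, the second estimate follows. $\square$

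**PROOF of Lemma 9.** Throughout, $k\ge k_0$, where $k_0$ is a large constant.

*One step.* Let $y>A$, $a=y/k\in U_2$, and $t=I'(a)$. After a finite gain $g=g(\omega)$, the gain still required per step is
$$a'=\frac{y-g}{k-1}=a-\frac{g-a}{k-1}>0 .$$
Direct substitution gives
$$\frac{u_{k-1}(y-g)}{u_k(y)}=e^{tg-\Phi(t)+\xi},\qquad\xi=-(k-1)R(a',a)+\chi(a)\ln k-\chi(a')\ln(k-1). \tag{15}$$
An outcome with $g=-\infty$ contributes $0$ to all expectations of this ratio.

Suppose that the move has $\Delta\le\Delta_0$. Then $g$ is bounded, and Taylor's formula gives
$$\xi=-\frac{I''(a)(g-a)^2}{2k}+\frac{\chi(a)}k+\chi'(a)(g-a)\frac{\ln k}k+O\Bigl(\frac{\ln k}{k^2}\Bigr).$$
By Lemma 10 and the definition of $\kappa$, with $Q=Q_{g,t}$,
$$|\xi|\le C\,\frac{\ln k}k,\qquad\mathbf E_Q\xi=\frac{\chi(a)-\kappa(a)}k+O\Bigl(\sqrt\Delta\,\frac{\ln k}k+\frac{\ln k}{k^2}\Bigr). \tag{16}$$

*The upper bound.* Put $\varepsilon_k=(\ln k)/k$. We claim that, for $A<y\le Ak$ and every move $g$,
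$$\mathbf E_Pu_{k-1}(y-g)\le e^{C\varepsilon_k^2}\,u_k(y). \tag{17}$$
There are three cases.

First suppose that $a=y/k\notin U_2$, so that $\chi(a)=0$. For every $t\ge\eta$, the left side of (17) is at most
$$\mathbf E_Pe^{-t(y-g)+(k-1)\Phi(t)}\le e^{-ty+k\Phi(t)} .$$
The infimum of this over $t$ is $u_k(y)$.

Next suppose that $a\in U_2$ and $\Delta\le\Delta_0$. By (15), (16), and $\chi\le\kappa$,
$$\frac{\mathbf E_Pu_{k-1}(y-g)}{u_k(y)}=e^{-\Delta}\,\mathbf E_Qe^\xi\le\exp\bigl(-\Delta+C\sqrt\Delta\,\varepsilon_k+C\varepsilon_k^2\bigr).$$
Maximising the exponent over $\Delta$ gives (17).

Finally suppose that $a\in U_2$ and $\Delta>\Delta_0$. Since $R\ge0$ and $\chi$ is bounded and Lipschitz, $\xi\le\zeta(1+|g|)$ with $\zeta=C\varepsilon_k$. For $\zeta\le\eta/2$ and $g\le A$,
$$e^{tg}\bigl(e^{\zeta(1+|g|)}-1\bigr)\le\zeta(1+|g|)\,e^{tg+\zeta(1+|g|)}\le C\zeta .$$
So the expected ratio in (15) is at most $e^{-\Delta_0}+C\varepsilon_k$, which is at most $1$ for large $k_0$. This proves (17).

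For $0\le y\le A$ we have $u_k(y)\ge c$, because $kI(y/k)\le I(A)$ and $\chi(y/k)\le C/k$. For $y>Ak$ we have $V(k,y)=0$. Also $u_{k_0}$ is bounded below by a positive constant on $[0,Ak_0]$. Induction on $n$, using (12) and (17), now gives
$$V(n,y)\le C\exp\Bigl(C\sum_{k\le n}\varepsilon_k^2\Bigr)u_n(y)\qquad\text{for all }n\ge k_0,\ y\ge0 .$$
The series converges, and $\chi=\kappa$ on $U_0$. This is the upper bound.

*The lower bound.* Let $y/n\in U_0$. We index time by the number $k$ of steps that remain. Let $y_k$ be the gain still required, so that $y_n=y$, and put $a_k=y_k/k$. As long as
$$k>k_0,\qquad y_k>A,\qquad a_k\in U_1,$$
play a move $g$ with $\varphi_g(t)=\Phi(t)$ for $t=I'(a_k)$. Let $\tau$ be the value of $k$ at which one of these three conditions first fails. Let $Q$ be the law of the stopped path when each outcome is drawn from the current $Q_{g,t}$, and let $\xi_k$ be the value of $\xi$ at step $k$.

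These moves have $\Delta=0$. By Lemma 10, the stopped sequence $a_n,a_{n-1},\dots$ is a $Q$-martingale with increments $O(1/k)$. Thus $\mathbf E_Q(a_\tau-a_n)^2\le C/k_0$, and $Q\{a_\tau\notin U_1\}\le1/4$ for large $k_0$.

Since $\chi=\kappa$ on $U_1$, estimate (16) shows that $\xi_k$ has conditional mean $O(k^{-2}\ln k)$ and conditional variance $O(\varepsilon_k^2)$. Both bounds are summable. So $\Xi=\sum_{\tau<k\le n}\xi_k$ satisfies $\mathbf E_Q|\Xi|\le C_2$ for a constant $C_2$. By Markov's inequality, the event
$$\mathcal E=\{a_\tau\in U_1,\ \Xi\ge-4C_2\}$$
has $Q$-probability at least $1/2$.

Multiplying the identities (15) along a stopped path gives
$$\frac{dP}{dQ}=\frac{u_n(y)\,e^{\Xi}}{u_\tau(y_\tau)}\ge u_n(y)\,e^{\Xi} .$$
Hence $P^n(\mathcal E)\ge c\,u_n(y)$. On $\mathcal E$ either $y_\tau\le A$ or $\tau=k_0$. In both cases $y_\tau\le Ak_0$ and at least $k_0$ steps remain. The missing gain can then be collected with probability at least $2^{-k_0}$, after which we play $0$. Therefore $V(n,y)\ge c\,u_n(y)$. $\square$

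## Appendix A: Facts from Analysis and Probability

**Proposition 11 (Danskin [Dan67]).** *Let $f(t,g)$ and $\partial f/\partial t$ be jointly continuous, where $t$ ranges over an open interval and $g$ over a compact metric space. Then the right and left derivatives of $\max_gf(t,g)$ are, respectively, the largest and the smallest values of $\partial f/\partial t$ over the maximising $g$.*

We apply this to $f(t,g)=\mathbf E_Pe^{tg}$, $t>0$, and take logarithms. The continuity assumption holds because $e^{tg}$ and $ge^{tg}$ extend continuously by $0$ to $g=-\infty$.

**Proposition 12 (Gibbs variational formula; see [DZ98]).** *For every move $g$ and every $t>0$,*
$$\varphi_g(t)=\max_Q\Bigl(t\,\mathbf E_Qg-\sum_\omega Q(\omega)\ln\frac{Q(\omega)}{P(\omega)}\Bigr),$$
*where $Q$ ranges over the distributions on $\Omega$. The sum is the divergence of $Q$ from $P$.*

**Proposition 13 (Feige [Fei06]).** *If $X_1,\dots,X_n$ are independent non-negative random variables with mean $1$, then $\Pr\{\sum_iX_i<n+1\}\ge1/13$.*

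Better constants are known, but this one is enough for us.

**Proposition 14 (Berry–Esseen; see [She10]).** *Let $Y_1,\dots,Y_n$ be independent, with mean $0$, finite third moments, and $\sigma^2=\sum_i\mathbf EY_i^2>0$. Then the distribution function of $\sigma^{-1}\sum_iY_i$ differs from the standard normal one by at most $\sigma^{-3}\sum_i\mathbf E|Y_i|^3$ at every point.*
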